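# The effect of a smooth mean on conditional variance estimation in regression models with non-invertible errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a $\beta$-Hölder conditional variance when the conditional mean is unknown and $s$-Hölder. The predictors are i.i.d. on $[0,1]$, with a density bounded above and below. The errors form a Gaussian linear process with known law. Their spectral density may have a long memory pole at the origin, and it has finitely many zeros, the deepest being of order $2k>1$ and located at a non-zero frequency. We show that the minimax $L^2$ rate for the variance function, normalized to integrate to one, is

$$\rho_n=n^{-\frac{\beta}{2\beta+1}\cdot\frac{k(2r+1)}{k+r}},\qquad r=\min(s,\beta).$$

Without the normalization it is $\max(\rho_n,n^{-1/2})$. A known mean corresponds to $r=\beta$. For the normalized variance, the unknown mean therefore costs a power of $n$ exactly when $s<\beta$. With independent errors it costs nothing once $s\ge\beta/(4\beta+2)$. The long memory assumption of Kulik and Wichelhaus (2011) contains examples for every $k$ and every memory parameter, and in these examples their kernel rates can be improved polynomially. Our upper bounds also hold for non-Gaussian innovations with four moments.

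**AMS subject classifications:** Primary 62G08; secondary 62C20, 62M10.

**Keywords and phrases:** conditional variance, long memory, minimax lower bound, random design, spectral zero.

## 1. Introduction: Variance estimation with an unknown mean

We observe pairs $(X_i,Y_i)$ satisfying

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are stationary, centered, of unit variance and independent of the predictors. The object of interest is $\sigma^2$, and $m$ is a nuisance parameter.

Kulik and Wichelhaus [10] analysed the kernel smoother of squared residuals when the errors are a moving average with coefficients $c_j\sim C_0j^{-(1+\alpha)/2}$, $0<\alpha<1$. For twice differentiable functions and a bandwidth $h$ with $nh^5\to0$, its error is of order $\max\{(nh)^{-1/2},n^{-\alpha}\}$, which is never better than $n^{-2/5}$. They also found that estimating $m$ changes the limit law for large bandwidths, although it does not change the rate. This raises two questions. Can other estimators do better than the i.i.d. rate under their assumption on the errors? Can a smooth unknown mean slow down every estimator of the variance?

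For independent errors the second answer is negative. If $m$ is $s$-Hölder and $\sigma$ is $\beta$-Hölder, the known-mean rate $n^{-\beta/(2\beta+1)}$ is attainable as soon as $s\ge\beta/(4\beta+2)$, a threshold below $1/4$. This was shown in [14] for fixed design and in [11] for random design. The recent papers [1, 4] treat a constant variance under random design, again with independent observations. For mixing data, [6] shows that a residual-based smoother behaves as if a smooth mean were known. A parametric mean under long memory is considered in [8].

The work on estimating $m$ itself also takes the i.i.d. rate as the benchmark. Under a non-degeneracy condition on the error covariance, the minimax rate is the slower of the i.i.d. rate and the rate of the sample mean [16]. Long memory affects the level of $m$, and its effect can be avoided when only the shape is estimated [5, 9]. Prewhitening invertible errors improves the asymptotic constant [15].

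We show that both answers are positive when the spectral density of the errors has a zero of order greater than one, and we determine the exact minimax rates. The error assumption in [10] allows such zeros. They occur, for instance, when the errors are moving sums. A gain from non-invertibility is familiar for finite-dimensional parameters: summing a regression whose errors are differences of white noise produces a cointegrating regression, where least squares converges at rate $1/n$ [12]. Our main point is that an unknown mean takes back a precisely determined part of the gain whenever it is less smooth than the variance.

The following heuristic explains the rate. Near a zero of order $2k$ there are about $B$ orthonormal linear combinations of the errors with standard deviation at most $(B/n)^k$. An error in $m$ or $\sigma$, evaluated at i.i.d. predictors, looks like white noise, so it is easily seen in these combinations. However, $B$ numbers determine only about $B$ coefficients of $m$, and the remaining coefficients leave white noise of size $B^{-s}$. Balancing the two sizes gives $B\asymp n^{k/(k+s)}$. For $s\le\beta$ we are left with $B$ observations on $\sigma$ at noise level $B^{-s}$, that is, with an effective sample size $B^{2s+1}$.

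The estimator has two steps. A least squares pilot fits both functions at the resolution of the rougher one, and a correction with lagged responses as instruments then uses the extra smoothness of $\sigma$. The main lower bound integrates by parts along a direction that moves the variance, the mean and the errors together while keeping the data fixed. Both arguments use a random matrix theorem from [3], which lets us avoid logarithmic factors.

We treat only i.i.d. predictors, whereas [10] also covers long memory predictors. Our estimator requires the smoothness indices and the position and order of the zero.

## 2. Preliminaries

We write $\|\cdot\|$ for the $L^2[0,1]$ norm of a function and for the operator norm of a matrix. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $n$, $m$ or $\sigma$. A number $H\ge2$ is fixed throughout.

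### 2.1. Predictors and errors

**(P)** The $X_i$ are i.i.d., independent of the errors, and have a density $f$ on $[0,1]$ with $1/H\le f\le H$.

**(E)** We have $\varepsilon_i=\sum_{j\ge0}c_j\eta_{i-j}$, where $\sum c_j^2<\infty$, the $\eta_i$ are i.i.d. and centered, $\mathrm E\eta_1^4<\infty$ and $\mathrm E\varepsilon_1^2=1$. The spectral density $S$, normalized by

$$\gamma(j)=\mathrm E\varepsilon_0\varepsilon_j=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(j\lambda)S(\lambda)\,d\lambda,$$

is such that $\lambda^2S(\lambda)$ is bounded.

The next two conditions describe the zero. The first is used for upper bounds and the second for lower bounds.

**(Z1)** For some $\omega\in(0,\pi]$, $S(\lambda)\le C|\lambda-\omega|^{2k}$ for all $\lambda\in[0,\pi]$ near $\omega$.

**(Z2)** The errors are Gaussian, and $\int_{-\pi}^{\pi}(S(\lambda)+t)^{-1}d\lambda\le Ct^{1/(2k)-1}$ for $0<t\le1$.

For $k>1/2$, the integral bound holds whenever $S(\lambda)\ge c\,\mathrm{dist}(\lambda,\mathcal Z)^{2k}$ for a finite set $\mathcal Z$.

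### 2.2. Functions and rates

Let $\mathcal C^s$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $H$, the last one being Hölder with exponent $s+1-\lceil s\rceil$ and constant $H$. For $s,\beta>0$ put

$$\mathcal F=\{(m,\sigma):m\in\mathcal C^s,\ \sigma\in\mathcal C^\beta,\ \sigma\ge1/H\},\qquad V=\sigma^2\Big/\int_0^1\sigma^2.$$

All $O_P$ and $o_P$ statements are uniform over $\mathcal F$.

A rate $a_n$ is *attainable* if some estimator has error $O_P(a_n)$. It is a *lower rate* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathcal F}P(\text{error}\ge ca_n)>0.$$

It is the *minimax rate* if both hold. The error law and $f$ are fixed, and estimators in the infimum may use them. Finally, let

$$r=\min(s,\beta),\qquad \rho_n=n^{-\frac{\beta}{2\beta+1}\cdot\frac{k(2r+1)}{k+r}}.\tag{2.1}$$

## 3. Results and discussion

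### 3.1. Conditional variance estimation

We begin with the oracle problem.

**Proposition 3.1.** *Assume* (P), (E), (Z1) *and* (Z2) *with $k>1/2$, and let $m$ be known. The minimax $L^2$ rate is $n^{-k\beta/(k+\beta)}$ for $V$ and $\max\{n^{-k\beta/(k+\beta)},n^{-1/2}\}$ for $\sigma^2$.*

The main result concerns an unknown mean.

**Theorem 3.2.** *Assume* (P) *and* (E)*, and let $k>1/2$ and $s,\beta>0$. Consider $L^2$ loss.*

- *Under* (Z1)*, the rate $\rho_n$ is attainable for $V$, and $\max(\rho_n,n^{-1/2})$ is attainable for $\sigma^2$.*
- *Under* (Z2)*, these are lower rates.*

Since [10] works at a fixed point, we also give a pointwise version.

**Theorem 3.3.** *Assume* (P) *and* (E)*, let $k>1/2$, and fix distinct $x,y\in(0,1)$.*

- *If* (Z1) *holds and $k(2r+1)\le r(2\beta+1)$, then $\rho_n$ is attainable for $\sigma^2(x)/\sigma^2(y)$, and $\max(\rho_n,n^{-1/2})$ is attainable for $\sigma^2(x)$.*
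- *If* (Z2) *holds and $s\le\beta$, these are lower rates.*

**Remark 3.4.** The derivative of $(2r+1)/(k+r)$ in $r$ is $(2k-1)/(k+r)^2>0$. The exponent in (2.1) thus increases strictly from the i.i.d. value $\beta/(2\beta+1)$, as $s\downarrow0$, to the oracle value $k\beta/(k+\beta)$, at $s=\beta$. The oracle rate for $V$ is attainable if and only if $s\ge\beta$.

**Remark 3.5.** For Gaussian errors, no improvement of the i.i.d. rate is possible if $\int1/S<\infty$. In that case (Z2) holds with $k=1/2$, and Section 4.6 shows that $n^{-\beta/(2\beta+1)}$ is a lower rate in $L^2$, even with $m$ known. This covers the FARIMA$(0,d,0)$ errors simulated in [10].

### 3.2. A long memory example

Let $d=(1-\alpha)/2$, take Gaussian innovations scaled so that $\mathrm E\varepsilon_1^2=1$, and define

$$\sum_{j\ge0}c_jz^j=(1+z)^k(1-z)^{-d}.\tag{3.1}$$

The coefficients of the first factor are $O(j^{-k-1})$ and sum to $2^k$. Those of the second are asymptotic to $j^{d-1}/\Gamma(d)$. Splitting the convolution at $j/2$ gives $c_j\sim2^kj^{-(1+\alpha)/2}/\Gamma(d)$, so assumption (E2) of [10] holds. Moreover,

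$$S(\lambda)=C|\cos(\lambda/2)|^{2k}|\sin(\lambda/2)|^{-2d},$$

so (E), (Z1) and (Z2) hold with $\omega=\pi$ for every $k>1/2$.

**Corollary 3.6.** *Assume* (P)*. For all $0<s<\beta$ and $\alpha\in(0,1)$, there are Gaussian errors satisfying* (E2) *of* [10] *for which the minimax $L^2$ rate for $\sigma^2$ is slower by a power of $n$ when $m$ is unknown than when it is known.*

*Proof.* Use (3.1) with $k>1/2$ so close to $1/2$ that $k\beta/(k+\beta)<1/2$. Then apply Proposition 3.1, Theorem 3.2 and Remark 3.4. □

The table gives the exponent of the minimax rate for $V$ when $\beta=2$. For $\sigma^2$, each entry is capped at $1/2$.

| Errors | $m$ known, or $s\ge2$ | $s=1$ |
|---|---|---|
| i.i.d. | $2/5$ | $2/5$ |
| (3.1), $k=2/3$ | $1/2$ | $12/25$ |
| (3.1), $k=1$ | $2/3$ | $3/5$ |
| (3.1), $k=2$ | $1$ | $4/5$ |

For $k=1$ the error is the sum of two consecutive FARIMA variables. With $s=\beta=2$, Theorem 3.3 then gives the optimal rates $n^{-1/2}$ for $\sigma^2(x)$ and $n^{-2/3}$ for variance ratios, for every $\alpha$.

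**Remark 3.7.** The same rates hold for $d=0$, and so for the 1-dependent errors $\eta_i+\eta_{i-1}$. A smooth mean can therefore change the minimax rate for $V$ even under weak dependence.

### 3.3. The estimator

Put

$$B=\lceil n^{k/(k+r)}\rceil,\quad L=\Big\lfloor\frac n{2B}\Big\rfloor,\quad N=BL,\quad J=\lfloor\kappa B\rfloor,\quad K=\lceil B^{(2r+1)/(2\beta+1)}\rceil,\quad\delta=B^{-r},$$

where $\kappa>0$ is a small constant depending on $H$ and $\beta$. Both $B$ and $L$ grow as powers of $n$, and

$$K\le B,\qquad L^{-k}\asymp\delta,\qquad \rho_n\asymp K^{-\beta}\asymp\delta\sqrt{K/B}.\tag{3.2}$$

Let $\mathcal P_J$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$ on $J$ equal cells of $[0,1]$.

Divide $1,\dots,2N$ into $2B$ consecutive blocks of length $L$. Lemma A.1 provides weights $w_1,\dots,w_L$ with

$$\sum w_i=0,\qquad\sum w_i^2=1,\qquad w_i^2\le C/L,\qquad\mathrm E\Big(\sum w_i\varepsilon_i\Big)^4\le C\delta^4.\tag{3.3}$$

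Extend them periodically. For any sequence $z$, let $W_l[z]$ be the sum of $w_iz_i$ over block $l$.

*Pilot.* Minimize

$$Q(a,b)=\frac1B\sum_{l=1}^BW_l[a(X)Y-b(X)]^2$$

over $a,b\in\mathcal P_J$ with $\int a=1$ and $\int b=0$. Clip the two minimizing functions to $[H^{-2},H^2]$ and $[-2H^3,2H^3]$, respectively, and call the results $\hat a,\hat b$. Set

$$\hat\sigma=1/\hat a,\qquad e_i=\hat a(X_i)Y_i-\hat b(X_i),\quad N<i\le2N.$$

*Correction.* Fix $p\ge1$ with $\gamma(p)\ne0$ and $\gamma(p)\ne\gamma(p+1)$. Such a lag exists because $S$ is not constant and $\gamma(j)\to0$. Split $\{N+1,\dots,2N\}$ according to the parity of $\lfloor i/p\rfloor$, and let $\mathcal E$ be a class with $\sum_{i\in\mathcal E}w_i^2\ge B/2$. Then $i\in\mathcal E$ implies $i-p\notin\mathcal E$.

For $N<i\le 2N$, let $l(i)$ be the block containing $i$ and define

$$z_i=1_{\mathcal E}(i)(Y_{i-p}-y_0),\qquad\hat A=\frac1B\sum_iw_i^2z_ie_i,\qquad\zeta_i=\frac{Lw_iz_iW_{l(i)}[e]}{\hat A},$$

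where $y_0$ is chosen so that $\sum_iw_i^2z_i=0$. Let $\zeta_\bullet$ be the average of the $\zeta_i$. Regress

$$\tilde Y_i=\hat\sigma(X_i)(1+\zeta_i-\zeta_\bullet),\qquad N<i\le2N,$$

on $X_i$ by least squares in $\mathcal P_K$. Clip the fit to $[H^{-4},H^4]$ and call it $\tilde\sigma$. Ties in least squares are broken by minimum norm, and $\zeta_i=0$ if $\hat A=0$.

We estimate $V$ by $\tilde\sigma^2/\int\tilde\sigma^2$, and a variance ratio by the corresponding ratio of $\tilde\sigma^2$.

*Level.* We estimate $\sigma^2$ by $\hat D\tilde\sigma^2$, where

$$\hat D=\frac{1}{2N\{\gamma(p)-\gamma(p+1)\}}\sum_{i=N+p+2}^{2N}\big\{(e_i-e_{i-p-1})^2-(e_i-e_{i-p})^2\big\}.$$

**Remark 3.8.** The function $\tilde\sigma$ uses the error law only through $\omega$, $k$ and the choice of $p$, and it does not use $f$. The level estimator also needs the number $\gamma(p)-\gamma(p+1)$. If this is unknown, $\hat D$ can be replaced by the sample variance of the $e_i$. When the errors also satisfy (E2) of [10], with $\alpha\ne1/2$, and $r\ge1/2$, this adds only $O_P(n^{-\alpha})$ to the upper bounds for $\sigma^2$; see Section 4.5.

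## 4. Technical details

For a function $u$, write $\bar u=\int uf$ and $\operatorname{var}u=\int(u-\bar u)^2f$. We often use the fact that a non-negative variable is $O_P(a_n)$ if one of its conditional expectations is. Sections 4.1–4.5 assume (Z1), and Sections 4.6–4.7 assume (Z2).

### 4.1. Decomposition of the estimator

Put $u=\hat a\sigma$, $v=\hat am-\hat b$ and $\Delta^2=\operatorname{var}u+\operatorname{var}v$. By the clipping, $u$, $1/u$ and $|v|$ are bounded by a constant. For $i>N$,

$$e_i=\bar u\varepsilon_i+\bar v+\chi_i,\qquad\chi_i=(u(X_i)-\bar u)\varepsilon_i+v(X_i)-\bar v.\tag{4.1}$$

Let $\mathcal G_0$ be generated by all the errors and by $X_1,\dots,X_N$. Given $\mathcal G_0$, the pilot is fixed and the $\chi_i$ are independent and centered, with

$$t_i:=\mathrm E[\chi_i^2\mid\mathcal G_0]\le\Delta^2(1+\varepsilon_i^2).\tag{4.2}$$

We therefore do not need the errors in the two halves of the sample to be independent.

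Let $I$ be either $[0,1]$ or one of the $K$ cells. Take the orthonormal basis of $\mathcal P_K$ formed by rescaled Legendre polynomials. Let $\varphi$ be the vector of its elements supported in $I$, and let $q$ be their number. Then $|\varphi|^2\le CK$ and $\int|\varphi|^2f\le Cq$. Define

$$g_i=\hat\sigma(X_i)\varphi(X_i)-\int\hat\sigma\varphi f,\qquad\mu=\int\hat\sigma\varphi\,(u-\bar u)f,\qquad\tau=\delta\sqrt{\frac{q+K/L}B}.$$

Since $\sigma=\hat\sigma u$, summing over the second half of the sample gives

$$\frac1N\sum_i\varphi(X_i)\Big(\tilde Y_i-\frac{\sigma(X_i)}{\bar u}\Big)=T_1-T_2-T_3,\tag{4.3}$$

where

$$T_1=\frac1{B\hat A}\sum_lW_l[e]W_l[zg],\qquad T_2=\frac1{N\bar u}\sum_i\hat\sigma(X_i)\varphi(X_i)(u(X_i)-\bar u),\qquad T_3=\frac{\zeta_\bullet}N\sum_ig_i.$$

**Lemma 4.1.** $\Delta=O_P(\delta)$.

**Lemma 4.2.** *Each of $T_1-\mu/\bar u$, $T_2-\mu/\bar u$ and $T_3$ has norm $O_P(\tau)$.*

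**Lemma 4.3.** $\hat D=\bar u^2+O_P(n^{-1/2})$.

### 4.2. Proof of the upper bounds

The Gram matrix $N^{-1}\sum_i\varphi(X_i)\varphi(X_i)^\top$ is block diagonal with blocks of fixed size, and its mean has eigenvalues at least $1/H$. Since $N/K\ge L$, Bernstein's inequality and a union bound show that its eigenvalues exceed $1/(2H)$ with probability tending to one.

Choose $\sigma^*\in\mathcal P_K$ within $CK^{-\beta}$ of $\sigma/\bar u$ in the supremum norm, and let $\check\sigma$ be the fit before clipping. Then $\check\sigma-\sigma^*$ is the sum of the least squares fits to $\tilde Y_i-\sigma(X_i)/\bar u$ and to $(\sigma/\bar u-\sigma^*)(X_i)$. We bound the first by (4.3) and Lemma 4.2. For the second we use that least squares is a contraction in the empirical norm. This gives

$$\|\check\sigma-\sigma^*\|_{L^2(I)}=O_P(\tau+|I|^{1/2}K^{-\beta}).\tag{4.4}$$

For $I=[0,1]$ we have $q\le CK$, so (3.2) yields $\|\tilde\sigma-\sigma/\bar u\|=O_P(\rho_n)$.

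Next let $I$ be the cell containing $x$, so that $q\le C$. The inequality assumed in Theorem 3.3 says that $K\le CL$. A polynomial of bounded degree on $I$ has supremum at most $C\sqrt K$ times its $L^2(I)$ norm. Hence (4.4) gives $\tilde\sigma(x)-\sigma(x)/\bar u=O_P(\rho_n)$, and the same holds at $y$.

Both $\tilde\sigma$ and $\sigma/\bar u$ take values in $[H^{-4},H^4]$, where squaring, normalizing and taking ratios are Lipschitz operations. With Lemma 4.3, this proves the upper bounds in both theorems. For Proposition 3.1, subtract $m(X_i)$ from $Y_i$ and take $s=\beta$. □

### 4.3. Proof of Lemma 4.1

For a pair $\theta=(a,b)$, write $u_\theta=a\sigma$, $v_\theta=am-b$ and $|\theta|^2=\|a\|^2+\|b\|^2$. Let $\Theta$ be the subspace of $\mathcal P_J^2$ on which $\int a=\int b=0$. We claim that

$$\operatorname{var}u_\theta+\operatorname{var}v_\theta\asymp|\theta|^2,\qquad\theta\in\Theta,\tag{4.5}$$

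with constants depending only on $H$. The upper bound is clear. For the lower bound, put $t=\bar u_\theta$. Then $\operatorname{var}u_\theta\ge H^{-3}\|a-t/\sigma\|^2$, and $\int a=0$ gives $\|a-t/\sigma\|\ge|t|/H$. Hence $\|a\|\le(1+H^2)\|a-t/\sigma\|$. Also $\|b\|^2\le H\operatorname{var}b\le C(\operatorname{var}v_\theta+\|a\|^2)$, which proves (4.5).

Call a block *good* if, on that block,

$$\max|\varepsilon_i|\le L^{1/3},\qquad\Big|\sum w_i^2\varepsilon_i\Big|\le\tfrac14,\qquad\Big|\sum w_i^2\varepsilon_i^2-1\Big|\le\tfrac14.$$

The first condition fails with probability at most $CL^{-1/3}$, and the others with probability $o(1)$ by Lemma A.2. By Markov's inequality, at least half of the first $B$ blocks are good with probability tending to one. We condition on an error sequence with this property.

Identify $\Theta$ with a Euclidean space, and define independent centered vectors $\phi_i$ by

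$$\phi_i^\top\theta=(u_\theta(X_i)-\bar u_\theta)\varepsilon_i+v_\theta(X_i)-\bar v_\theta.$$

They satisfy $|\phi_i|\le C\sqrt J(1+|\varepsilon_i|)$. Let $M$ have rows $B^{-1/2}W_l[\phi]^\top$, indexed by the good blocks $l\le B$.

On a good block, the conditional variance of $W_l[\phi^\top\theta]$ lies between $1/2$ and $3/2$ times the left side of (4.5). The rows are independent and centered, so, conditionally,

$$c\,\mathrm{Id}\preceq\mathrm EM^\top M\preceq C\,\mathrm{Id},\qquad\|\mathrm EMM^\top\|\le CJ/B\le C\kappa,\qquad\operatorname{Var}\operatorname{tr}(T^\top M)\le C\|T\|_F^2/B$$

for every matrix $T$. These constants depend only on $H$ and $\beta$. The summand of $M$ belonging to one observation has norm at most $CB^{-1/2}L^{-1/2}J^{1/2}L^{1/3}\le CL^{-1/6}$. For small $\kappa$, Lemma B.1 with $D=0$ shows that $|M\theta|\ge c|\theta|$ on $\Theta$ with probability tending to one.

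We now remove the conditioning. Since the weights sum to zero,

$$W_l[a(X)Y-b(X)]=\bar u_\theta W_l[\varepsilon]+W_l[\phi^\top\theta].$$

Here $|\bar u_\theta|\le C|\theta|$, and $B^{-1}\sum_lW_l[\varepsilon]^2=O_P(\delta^2)$ by (3.3). Thus, with probability tending to one,

$$Q(\theta)^{1/2}\ge c|\theta|\quad\text{for all }\theta\in\Theta.\tag{4.6}$$

Let $a_0=\sigma^{-1}/\int\sigma^{-1}$ and $b_0=a_0m-\int a_0m$. For $\theta_0=(a_0,b_0)$, the functions $u_{\theta_0}$ and $v_{\theta_0}$ are constant. Both $a_0$ and $b_0$ have bounded $r$-Hölder norms. Their orthogonal projection $\theta^*$ on $\mathcal P_J^2$ satisfies the two integral constraints, and $|\theta^*-\theta_0|\le C\delta$. Consequently

$$\mathrm EQ(\theta^*)=\bar u_{\theta^*}^2\mathrm EW_1[\varepsilon]^2+\operatorname{var}u_{\theta^*}+\operatorname{var}v_{\theta^*}\le C\delta^2.$$

Since $Q^{1/2}$ is a seminorm, the minimizer $\hat\theta$ satisfies $Q(\hat\theta-\theta^*)\le4Q(\theta^*)$. By (4.6), $|\hat\theta-\theta_0|=O_P(\delta)$. Clipping cannot increase this distance, and $\Delta\le C|(\hat a,\hat b)-\theta_0|$. □

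### 4.4. Proof of Lemma 4.2

All sums are over the second half of the sample. Bessel's inequality gives $|\mu|\le C\Delta$. We have

$$z_i^2\le\Upsilon(1+\varepsilon_{i-p}^2),\qquad \Upsilon=C(1+y_0^2)=O_P(1).$$

Let $Z_l$ be the sum of $w_i^2(1+\varepsilon_{i-p}^2)$ over block $l$. Then $\mathrm EZ_l^2\le C$. By (4.1) and (4.2),

$$\mathrm E[W_l[e]^2\mid\mathcal G_0]\le CW_l[\varepsilon]^2+\Delta^2\sum_{l(i)=l}w_i^2(1+\varepsilon_i^2).\tag{4.7}$$

#### 4.4.1. Behaviour of $T_2$ and $T_3$

Given $\mathcal G_0$, the vector $T_2$ is an i.i.d. average with mean $\mu/\bar u$ and total variance at most $CK\Delta^2/N=O_P(\tau^2)$.

Similarly, $N^{-1}\sum g_i=O_P(\sqrt{q/N})$. Since $W_l[z]^2\le L\Upsilon Z_l$, the Cauchy–Schwarz inequality and (4.7) give

$$\hat A\zeta_\bullet=\frac1B\sum_lW_l[e]W_l[z]=O_P(\delta\sqrt L).$$

We show below that $1/\hat A=O_P(1)$. It follows that $T_3=O_P(\delta\sqrt{q/B})$.

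#### 4.4.2. Behaviour of $\hat A$

Let $\mathcal G\supset\mathcal G_0$ be generated by the errors and by $X_i$, $i\notin\mathcal E$, and write $\mathrm E'$ for expectation given $\mathcal G$. All the $z_i$ are $\mathcal G$-measurable. The pairs $(\chi_i,g_i)$, $i\in\mathcal E$, are conditionally independent and centered.

Put $\hat\gamma=B^{-1}\sum w_i^2z_i\varepsilon_i$. Given the errors, the responses are independent. Replacing $Y_{i-p}$ by its conditional mean $\bar m+\bar\sigma\varepsilon_{i-p}$ in $B^{-1}\sum_{\mathcal E}w_i^2Y_{i-p}\varepsilon_i$ therefore costs $O_P(N^{-1/2})$. Lemma A.2 and $y_0=O_P(1)$ then yield

$$\hat\gamma=\bar\sigma\gamma(p)\,\frac1B\sum_{i\in\mathcal E}w_i^2+o_P(1).$$

The leading term is bounded away from zero. Since $\sum w_i^2z_i=0$,

$$\hat A=\bar u\hat\gamma+\frac1B\sum w_i^2z_i\chi_i=\bar u\hat\gamma+O_P(N^{-1/2}),\tag{4.8}$$

where the last step uses the conditional variance $B^{-2}\sum w_i^4z_i^2t_i=O_P(1/N)$. In particular, $1/\hat A=O_P(1)$.

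#### 4.4.3. Behaviour of $T_1$

For $i\in\mathcal E$ we have $\mathrm E'\chi_ig_i=\varepsilon_i\mu+\int\hat\sigma\varphi(v-\bar v)f$. The second term does not depend on $i$, so the centering of $z$ removes it:

$$\mathrm E'[\hat AT_1]=\frac1B\sum_iw_i^2z_i\,\mathrm E'\chi_ig_i=\hat\gamma\mu.\tag{4.9}$$

Thus the pilot error $v$ does not enter the conditional mean.

Let $P_l=\mathrm E'W_l[e]^2$, and let $\mathcal E_l$ be the part of $\mathcal E$ in block $l$. Note that $P_l\ge\sum_{\mathcal E_l}w_i^2t_i$. For $i\in\mathcal E_l$, separating $w_i\chi_i$ from $W_l[e]$ gives

$$\mathrm E'\big[W_l[e]^2|g_i|^2\big]\le C(qP_l+Kt_i/L).$$

For distinct $i,j\in\mathcal E_l$, only one term of $W_l[e]^2$ involves both $X_i$ and $X_j$. Hence

$$\mathrm E'\big[W_l[e]^2g_i^\top g_j\big]=2w_iw_j(\mathrm E'\chi_ig_i)^\top(\mathrm E'\chi_jg_j).$$

Since $|\mathrm E'\chi_ig_i|^2\le Cqt_i$, the terms with $i\ne j$ contribute at most

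$$Cq\Big(\sum_{\mathcal E_l}w_i^2|z_i|t_i^{1/2}\Big)^2\le Cq\Upsilon Z_lP_l$$

to $\mathrm E'|W_l[e]W_l[zg]|^2$. The blocks are conditionally independent, so

$$\mathrm E'|\hat AT_1-\hat\gamma\mu|^2\le\frac{C\Upsilon}{B^2}\Big\{q\sum_lZ_lP_l+\frac KL\sum_iw_i^2(1+\varepsilon_{i-p}^2)t_i\Big\}.$$

Both sums are $O_P(B\delta^2)$. For the second, this follows from (4.2), Lemma 4.1 and $\mathrm E\varepsilon_1^4<\infty$. For the first, condition on $\mathcal G_0$, apply (4.7), and use in addition

$$\mathrm E\big[Z_lW_l[\varepsilon]^2\big]\le\big(\mathrm EZ_l^2\ \mathrm EW_l[\varepsilon]^4\big)^{1/2}\le C\delta^2.$$

Therefore $\hat AT_1=\hat\gamma\mu+O_P(\tau)$. Dividing by (4.8) gives $T_1=\mu/\bar u+O_P(\tau+\delta N^{-1/2})$, and $\delta N^{-1/2}\le\tau$. □

### 4.5. Proof of Lemma 4.3

Given $\mathcal G_0$, the summands of $\hat D$ are $(p+1)$-dependent, and their unconditional second moments are bounded. So $\hat D$ is within $O_P(n^{-1/2})$ of its conditional mean. Moreover,

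$$\mathrm E[(e_i-e_{i-j})^2\mid\mathcal G_0]=\bar u^2(\varepsilon_i-\varepsilon_{i-j})^2+t_i+t_{i-j}.$$

In the difference between $j=p+1$ and $j=p$, the terms $t_i$ cancel and the terms $t_{i-j}$ telescope. The second part of Lemma A.2 completes the proof. □

The same conditioning shows that the sample variance of the $e_i$ is $\bar u^2$ times that of the errors, plus $O_P(\delta^2+n^{-1/2})$. Under the conditions of Remark 3.8, $\delta^2\le Cn^{-1/2}$, and the sample variance of the errors is $1+O_P(n^{-\alpha}+n^{-1/2})$ by [10, (A.1) and (A.5)]. This proves that remark.

### 4.6. Lower bounds in the oracle case

This section needs only $k\ge1/2$. Let $\Gamma$ be the covariance matrix of $\varepsilon_1,\dots,\varepsilon_n$, which is positive definite. For $a\in\mathbb R^n$, apply the Cauchy–Schwarz inequality to the Fourier integral representing $a_i$. This gives

$$a_i^2\le a^\top(\Gamma+t\,\mathrm{Id})a\cdot\frac1{2\pi}\int(S+t)^{-1}.$$

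Maximizing over $a$ and using (Z2), we obtain

$$\big[(\Gamma+t\,\mathrm{Id})^{-1}\big]_{ii}\le Ct^{1/(2k)-1},\qquad0<t\le1.\tag{4.10}$$

Fix non-zero smooth functions $\psi_1,\psi_2\ge0$ with disjoint compact supports in $(0,1)$, such that $\psi_1=1$ on $[1/3,2/3]$. The *bump* on an interval of length $h$ is $\psi_1-t\psi_2$ rescaled to that interval, with $t$ chosen to make its integral against $f$ zero. By (P), $t$ is bounded. The bump equals one at the midpoint, its $j$th derivative is $O(h^{-j})$, and its squared $L^2(f)$ norm is of order $h$.

Let $h_1,\dots,h_B$ be the bumps on $B$ equal cells. Put $\delta_*=\kappa_*\delta$, where $\kappa_*>0$ is a small constant. The definition of $B$ gives

$$n\delta_*^{1/k}\le\kappa_*^{1/k}B.\tag{4.11}$$

Now take $r=\beta$ and $m=0$; a known mean can be subtracted. For $\theta\in\{-1,1\}^B$, let $\sigma_\theta=1+\delta_*\sum_l\theta_lh_l$. For small $\kappa_*$ we have $(0,\sigma_\theta)\in\mathcal F$ and $|\sigma_\theta-1|\le1/2$. The number $t_*=\operatorname{var}\sigma_\theta\asymp\delta_*^2$ does not depend on $\theta$.

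We compare all the laws $P_\theta$ of the sample with a single reference law, as in [17]. Under the reference law $P_*$, the predictors are unchanged and the response vector is an independent $N(0,\Gamma+t_*\mathrm{Id})$ vector. Since $\bar\sigma_\theta=1$, the conditional covariance of the responses under $P_\theta$ has expectation $\Gamma+t_*\mathrm{Id}$. The trace term in the Gaussian divergence therefore cancels, and

$$\begin{aligned}\mathrm{KL}(P_\theta,P_*)&=\tfrac12\log\det(\mathrm{Id}+t_*\Gamma^{-1})-n\,\mathrm E\log\sigma_\theta(X_1)\\&\le\tfrac12\int_0^{t_*}\operatorname{tr}(\Gamma+t\,\mathrm{Id})^{-1}dt+nt_*\le C\kappa_*^{1/k}B.\end{aligned}$$

Here we used $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, followed by (4.10) and (4.11).

The Varshamov–Gilbert lemma gives at least $2^{B/8}$ sign vectors at pairwise Hamming distance at least $B/8$. The corresponding $\sigma_\theta$ are $c\delta_*$-separated in $L^2$, and so are their squares. The same holds for the normalized variances $V_\theta$, because $\sigma_\theta=V_\theta^{1/2}/\int V_\theta^{1/2}f$ is a Lipschitz function of $V_\theta$. For small $\kappa_*$, Fano's inequality [13, Chapter 2] gives the lower rate $\delta\asymp n^{-k\beta/(k+\beta)}$.

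Finally, the models $\sigma^2\equiv1+n^{-1/2}$ and $\sigma^2\equiv1$ have divergence at most $1/4$. Hence $n^{-1/2}$ is a lower rate for $\sigma^2$, both in $L^2$ and at a point. This completes the proof of Proposition 3.1, and of Theorem 3.2 for $s\ge\beta$. □

### 4.7. Lower bounds with an unknown mean

Let $s\le\beta$, so that $r=s$. Keep $h_l$ and $\delta_*$ as above. Let $b_1,\dots,b_K$ be the bumps on $K$ equal cells, and put $\rho_*=\kappa_*K^{-\beta}$. Consider the prior

$$\sigma=\exp\Big(\rho_*\sum_{j=1}^K\theta_jb_j\Big),\qquad m=\delta_*\,\sigma\sum_{l=1}^B\xi_lh_l,\tag{4.12}$$

where all $\theta_j,\xi_l$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Since $s\le\beta$, this prior is supported in $\mathcal F$ for small $\kappa_*$.

Define the $n\times B$ matrix $A=(\delta_*h_l(X_i))$, and put

$$G_j=\operatorname{diag}(b_j(X_1),\dots,b_j(X_n)),\qquad\Sigma=\Gamma+AA^\top,\qquad R=(\Gamma+\delta_*^2\mathrm{Id})^{-1}.$$

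The first lemma makes precise the statement that the random mean acts like white noise, although $AA^\top$ has rank at most $B=o(n)$.

**Lemma 4.4.** *For small $\kappa_*$, $\Sigma^{-1}\preceq CR$ with probability tending to one.*

*Proof.* The rows $a_i^\top$ of $A$ are i.i.d. and centered, with $|a_i|\le C\delta_*$. The matrix $\mathrm Ea_ia_i^\top$ is diagonal, with entries of order $\delta_*^2/B$. Set

$$M=A^\top R^{1/2},\qquad D=R^{1/2}\Gamma R^{1/2}=\mathrm{Id}-\delta_*^2R.$$

Then $\mathrm EM^\top M=\mathrm E|a_1|^2R$. Since $0\preceq\delta_*^2R\preceq\mathrm{Id}$, we get $\|\mathrm EM^\top M\|\le C$ and $D+\mathrm EM^\top M\succeq c\,\mathrm{Id}$. By (4.10) and (4.11),

$$\|\mathrm EMM^\top\|=\operatorname{tr}(R)\,\|\mathrm Ea_1a_1^\top\|\le Cn\delta_*^{1/k}/B\le C\kappa_*^{1/k}.$$

None of these constants depends on $\kappa_*$. The $i$th summand of $M$ has squared norm $|a_i|^2R_{ii}\le C\delta_*^{1/k}$, and

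$$\operatorname{Var}\operatorname{tr}(T^\top M)\le C\delta_*^2B^{-1}\|TR^{1/2}\|_F^2\le C\|T\|_F^2/B.$$

Lemma B.1 now gives $R^{1/2}\Sigma R^{1/2}=D+M^\top M\succeq c\,\mathrm{Id}$ with probability tending to one. □

The second lemma is a variant of the van Trees inequality [7]. The use of a least-norm direction is related to the Fisher information inequality for linear maps in [18].

**Lemma 4.5.** *For every estimator $\hat\theta_j$, with $X=(X_1,\dots,X_n)$,*

$$\mathrm E[(\hat\theta_j-\theta_j)^2\mid X]\ge\big\{\pi^2+C\rho_*^2\operatorname{tr}(\Sigma^{-1}G_j\Sigma G_j)\big\}^{-1}.$$

*Proof.* Condition on $X$. Let $F=[A,\Gamma^{1/2}]$, so that $FF^\top=\Sigma$. The response vector can be written as

$$Y=\exp\Big(\rho_*\sum_{j'}\theta_{j'}G_{j'}\Big)FU,$$

where $U$ consists of $\xi_1,\dots,\xi_B$ and $n$ independent standard normal variables. Put $\Lambda=F^\top\Sigma^{-1}G_jF$. Then $F\Lambda=G_jF$, so the operator

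$$\mathcal D=\partial_{\theta_j}-\rho_*(\Lambda U)^\top\nabla_U$$

satisfies $\mathcal DY=0$ and $\mathcal D\theta_j=1$.

Let $\lambda_0$ and $\lambda_a$ be the negative logarithmic derivatives of the densities of $\theta_j$ and $U_a$, evaluated at these variables. Suppose first that $\hat\theta_j$ is a smooth, compactly supported function of $Y$. The densities are continuously differentiable on $\mathbb R$, so integration by parts gives

$$1=\mathrm E\,\mathcal D(\theta_j-\hat\theta_j)=\mathrm E[(\theta_j-\hat\theta_j)\Xi],\qquad\Xi=\lambda_0-\rho_*\sum_{a,b}\Lambda_{ab}(\lambda_aU_b-1_{\{a=b\}}).$$

We have $\mathrm E\lambda_0^2=\pi^2$, $\mathrm E\lambda_a=\mathrm EU_a=0$ and $\mathrm E\lambda_aU_a=1$. The variables $\lambda_aU_b-1_{\{a=b\}}$ have bounded second moments. They are orthogonal to $\lambda_0$, and to each other unless their index sets $\{a,b\}$ coincide. Hence

$$\mathrm E\Xi^2\le\pi^2+C\rho_*^2\|\Lambda\|_F^2=\pi^2+C\rho_*^2\operatorname{tr}(\Sigma^{-1}G_j\Sigma G_j).$$

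The Cauchy–Schwarz inequality proves the bound for such estimators. They are dense in $L^2$ of the law of $Y$, so the bound holds for every estimator with finite risk. □

We can now finish the proof. Since $b_j(X_i)$ is centered and $\gamma(0)=1$, we have $\mathrm E[G_j\Gamma G_j]=\mathrm Eb_j(X_1)^2\,\mathrm{Id}$. Therefore

$$\mathrm E\operatorname{tr}(RG_j\Sigma G_j)\le\frac CK\operatorname{tr}R+\delta_*^{-2}\,\mathrm E\|G_jA\|_F^2\le\frac CK(B^{2s+1}+n).$$

Because $k>1/2$, $n\le B^{2s+1}\le K^{2\beta+1}$. The last expression is thus at most $C\rho_*^{-2}$. By Markov's inequality and Lemma 4.4, the right side in Lemma 4.5 exceeds a positive constant with probability at least $1/2$. For large $n$, every estimator then satisfies

$$\mathrm E(\hat\theta_j-\theta_j)^2\ge c_0>0,\qquad j=1,\dots,K.\tag{4.13}$$

Since $\int b_jf=0$,

$$\theta_j=\frac{\int b_j(\log V)f}{2\rho_*\int b_j^2f}.$$

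Given an estimator $\hat V$, clip it to $[H^{-4},H^4]$, insert it in this formula, and clip the result to $[-1,1]$ to obtain $\hat\theta_j$. Bessel's inequality gives

$$\frac1K\sum_j(\hat\theta_j-\theta_j)^2\le C\rho_*^{-2}\|\hat V-V\|^2.$$

The left side is at most $4$ and has mean at least $c_0$, so it exceeds $c_0/2$ with probability at least $c_0/8$. Hence $\rho_*\asymp\rho_n$ is a lower rate for $V$. The formula for $\theta_j$ also holds with $\sigma^2$ in place of $V$. Together with the $n^{-1/2}$ bound of Section 4.6, this proves Theorem 3.2.

For Theorem 3.3, use in (4.12) a single bump $b_1$ on the interval of length $1/K$ centered at $x$. The proof of (4.13) is unchanged. For large $n$, $\sigma^2(x)=e^{2\rho_*\theta_1}$ and $\sigma^2(y)=1$, and the same clipping argument applies. □

## Appendix A: Linear processes

**Lemma A.1.** *Under* (E) *and* (Z1)*, for large $L$ there are weights satisfying* (3.3) *that depend only on $L$ and $\omega$.*

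*Proof.* Take a non-zero smooth function $\psi$ supported in $[1/4,3/4]$, and put $a_j=\psi(j/L)\cos(\omega j)$. The differences

$$a_j-a_{j-1}=-2\sin(\omega/2)\sin(\omega(j-\tfrac12))\psi(j/L)+O(1/L),\qquad 1\le j\le L,$$

are bounded and sum to zero. Since $0<\omega\le\pi$, their sum of squares is of order $L$. Normalizing them gives weights with the first three properties.

Repeated summation by parts shows that, for every integer $\nu\ge1$, the Fourier transform of $w$ satisfies

$$|\hat w(\lambda)|^2\le C_\nu L(1+L|\lambda-\omega|)^{-2\nu},\qquad0\le\lambda\le\pi.$$

Choose $\nu>k+1/2$. Using (Z1) near $\omega$ and the integrability of $S$ elsewhere, we get

$$\mathrm EW_1[\varepsilon]^2=\frac1\pi\int_0^\pi|\hat w|^2S\le CL^{-2k}+CL^{1-2\nu}\le CL^{-2k}.$$

Finally, $W_1[\varepsilon]$ is a linear form in i.i.d. centered variables with four moments. Its fourth moment is therefore at most a constant times its squared variance. □

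**Lemma A.2.** *Assume* (E)*.*

- *Let $U_i$ be $\varepsilon_i$, $\varepsilon_i^2$ or $\varepsilon_i\varepsilon_{i-p}$. If deterministic weights satisfy $\sum|a_i|\le1$ and $\max|a_i|\to0$, then $\sum a_i(U_i-\mathrm EU_i)\to0$ in $L^2$.*
- *For fixed $j$, $\operatorname{Var}\sum_{i=1}^n(\varepsilon_i-\varepsilon_{i-j})^2=O(n)$.*

*Proof.* Each $U_i$ is a square integrable function of an i.i.d. shift, so its autocovariances tend to zero. For any $h$, the variance of the weighted sum is at most $C(2h+1)\max|a_i|+\sup_{i>h}|\operatorname{Cov}(U_0,U_i)|$. This proves the first claim.

The sequence $d_i=\varepsilon_i-\varepsilon_{i-j}$ is linear, with square summable coefficients $c'_a$. By (E) it has a bounded spectral density, so its autocovariances are square summable. If $\kappa_4$ is the fourth cumulant of $\eta_1$, then

$$\operatorname{Cov}(d_0^2,d_h^2)=2\operatorname{Cov}(d_0,d_h)^2+\kappa_4\sum_a(c'_ac'_{a+h})^2,$$

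which is absolutely summable in $h$. □

## Appendix B: Smallest singular values

We use the sharp matrix concentration theorem of Brailovskaya and van Handel [3, Section 2.3.2]. Let $\mathbf X=\mathbf Z_0+\sum_i\mathbf Z_i$ be a self-adjoint $d\times d$ matrix, where $\mathbf Z_0$ is deterministic and the $\mathbf Z_i$ are independent, centered and self-adjoint. Suppose that $\|\mathbf Z_i\|\le\nu_3$ almost surely, and put

$$\nu_1^2=\|\mathrm E(\mathbf X-\mathbf Z_0)^2\|,\qquad\nu_2^2=\|\operatorname{Cov}(\mathbf X)\|,$$

where $\operatorname{Cov}(\mathbf X)$ is the covariance matrix of the entries. Write the Gaussian matrix with the same mean and covariance as $\mathbf Z_0+\sum_j\mathsf g_j\mathbf A_j$, with independent standard normal $\mathsf g_j$. Let $\mathbf X_{\rm free}=\mathbf Z_0\otimes1+\sum_j\mathbf A_j\otimes s_j$, where the $s_j$ are free standard semicircular elements.

The theorem implies that, for $t\ge0$ and with probability at least $1-2de^{-t}$, every eigenvalue of $\mathbf X$ is within

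$$C\big\{(\nu_1\nu_2)^{1/2}(\log d)^{3/4}+\nu_2t^{1/2}+\nu_3^{1/3}\nu_1^{2/3}t^{2/3}+\nu_3t\big\}\tag{B.1}$$

of the spectrum of $\mathbf X_{\rm free}$. The constant is universal. We have bounded the parameter $\sigma_*$ of [3] by $\nu_2$.

The following consequence adapts the smallest singular value arguments of [2, 3].

**Lemma B.1.** *Fix $a,b,C_1>0$. Let $M$ be a sum of independent centered real matrices with at most $n$ rows and columns, each of norm at most $C_1n^{-b}$. Let $D$ be deterministic and positive semidefinite. Suppose that*

$$D+\mathrm EM^\top M\succeq4a^2\mathrm{Id},\qquad\|\mathrm EMM^\top\|\le a^2,\qquad\|\mathrm EM^\top M\|\le C_1,$$

*and that $\operatorname{Var}\operatorname{tr}(T^\top M)\le C_1n^{-b}\|T\|_F^2$ for all $T$. Then, for $n\ge n_0(a,b,C_1)$,*

$$P\big(D+M^\top M\succeq\tfrac14a^2\mathrm{Id}\big)\ge1-1/n.$$

*Proof.* Put

$$\mathbf M=\begin{pmatrix}D^{1/2}\\M\end{pmatrix},\qquad\mathbf X=\begin{pmatrix}-\mathrm{Id}&\mathbf M\\\mathbf M^\top&\mathrm{Id}\end{pmatrix}.$$

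Taking a Schur complement shows that $\lambda>-1$ lies in the spectrum of $\mathbf X$ exactly when $\lambda^2-1$ lies in that of $\mathbf M^\top\mathbf M$. The same holds for the free model.

Realize $s_j=\ell_j+\ell_j^*$ by creation operators on the full Fock space, which satisfy $\ell_i^*\ell_j=1_{\{i=j\}}$. The free version of $M$ is then $M_++M_-$, where $M_+$ contains the $\ell_j$ and $M_-$ contains the $\ell_j^*$. These satisfy

$$M_+^*M_+=(\mathrm EM^\top M)\otimes1,\qquad M_-M_-^*=(\mathrm EMM^\top)\otimes1.$$

By the triangle inequality, $\|\mathbf M_{\rm free}z\|\ge(2a-a)\|z\|$ for every vector $z$. Hence the spectrum of $\mathbf X_{\rm free}$ avoids the interval $(-1,\sqrt{1+a^2})$.

For our matrix $\mathbf X$, the dimension is at most $3n$, $\nu_1$ is bounded, and $\nu_2,\nu_3$ decay as powers of $n$. With $t=3\log n$, the quantity (B.1) tends to zero. Now

$$\{1+\lambda_{\min}(D+M^\top M)\}^{1/2}$$

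is an eigenvalue of $\mathbf X$ and is at least one. With probability at least $1-1/n$, it must therefore exceed $\sqrt{1+a^2}-o(1)$. □
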